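\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sumk}{\sum_{k=1}^N}
\newcommand{\sbar}{\bar{\sigma}}

\title{Divergence of Additive Schwarz Methods\\ with Backtracking and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park accelerated the additive Schwarz method by backtracking and, without a convergence analysis, combined this strategy with momentum and adaptive restart.
We show that the combined method can diverge on linear problems with exact local solvers, although each of the two accelerations converges on its own.
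For every backtracking factor $\rho\in(0,1)$, we construct a finite-dimensional example with two subspaces.
For $\rho=1/2$, divergence occurs for the Poisson equation on the unit square with two subdomains, for specially chosen overlap widths and initial guesses.
In these examples the restart test uses the energy inner product.
We then damp the momentum so that its limiting value is $\theta$.
For finite-dimensional linear problems, the infimum of the values of $\theta$ at which convergence can fail is $\sqrt{\rho}+O((1-\rho)^2)$ as $\rho\to1$ and $1/2+O(\rho)$ as $\rho\to0$.
For general smooth convex energies, no positive $\theta$ guarantees convergence.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}
We study accelerated additive Schwarz methods for the problem
\begin{equation}
\label{model}
\min_{u\in V}E(u),\qquad V=\sumk V_k,
\end{equation}
where $V$ is a real Hilbert space, the $V_k$ are closed subspaces, and $E$ is convex, differentiable, and coercive, with minimizer $u^*$.
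Our main concern is the linear case, in which $E$ is quadratic.

The convergence of the plain additive Schwarz method is well understood, both for linear problems~\cite{TW,Xu} and for convex ones~\cite{P20,TX}.
Park proposed two accelerations that leave the local solvers untouched.
The first~\cite{P21} adds the momentum of FISTA~\cite{BT} and the gradient restart test of O'Donoghue and Cand\`es~\cite{OC}.
The second~\cite{P22} is a backtracking strategy: each iteration divides the previous step size by a factor $\rho\in(0,1)$ and then multiplies it by $\rho$ until an inequality between energy values holds.
Convergence rates for this strategy are proved in~\cite[section~3]{P22}.
In~\cite[section~4]{P22}, the two accelerations are merged, on the grounds that they do not interfere with each other in gradient methods.
The merged method is the fastest in all the experiments of that paper, but no theorem is given for it.

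The existing theory of gradient methods does not supply one.
The analyses of FISTA with increasing step sizes in~\cite{CC,SGB}, and the restarted scheme of~\cite{ACDLR}, recompute the momentum for each trial step size.
In a Schwarz method this would mean solving all local problems again for each trial, and the merged method does not do so.
Linear convergence under gradient restart is proved in~\cite{BCLShen} for a fixed step size; see also~\cite{BCLSun} on cases where the restart is never triggered.
On the negative side, the well-known cycles of the heavy-ball method~\cite{GTD,LRP} rely on nonquadratic functions and involve neither backtracking nor restart.
One could therefore still hope that the merged method converges at least on linear problems, with the restart test removing any harmful momentum.

This paper shows that the convergence theory of~\cite{P22} cannot be extended even that far.
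For every $\rho$, we find two subspaces of a Euclidean space and an initial guess for which the merged method diverges on $E(u)=\frac12|u|^2$ (Theorem~\ref{Thm:linear}).
For $\rho=1/2$, the value used for the merged method in~\cite{P22}, it diverges for the Poisson equation on the unit square with two subdomains, for suitable overlap widths and initial guesses (Theorem~\ref{Thm:Poisson}).
In both results the restart test uses the energy inner product.
If it uses the inner product of the preconditioner, we obtain divergence for all sufficiently small $\rho$ (Proposition~\ref{Prop:precond}).

We also measure how much momentum can be retained.
If the momentum is damped to a limiting value $\theta$, convergence on finite-dimensional linear problems first fails at a threshold in $[\max\{1/2,\sqrt\rho\},1)$, and the lower endpoint is asymptotically exact both as $\rho\to0$ and as $\rho\to1$ (Theorem~\ref{Thm:threshold}).
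For general smooth convex energies the threshold is zero (Proposition~\ref{Prop:nonlinear}).

The linear examples share one mechanism.
While the step size climbs geometrically, the slowest error component gathers speed.
As this component reaches zero, a fast component that was negligible until then becomes large and forces the step size down.
The slow component now feels almost no restoring force and coasts beyond its initial magnitude.
The restart test misses this uphill motion because fast components dominate it.
Their eigenvalues are nearly reciprocals of available step sizes, so backtracking almost annihilates them, and what remains of them triggers the next cycle.

Section~\ref{Sec:ASM} recalls the algorithm and writes it in spectral coordinates.
Section~\ref{Sec:Div} contains the general construction, which is applied to the Poisson equation in section~\ref{Sec:Poisson}.
Damped momentum is treated in section~\ref{Sec:Damp}, and section~\ref{Sec:Conclusion} lists the questions that remain.

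\section{Additive Schwarz methods}
\label{Sec:ASM}
Local problems are solved exactly throughout.
We call $\tau_0\in(0,1]$ \emph{admissible} if the strengthened convexity condition
\begin{equation}
\label{test}
E\Big(v+\tau\sumk w_k\Big)\le(1-\tau N)E(v)+\tau\sumk E(v+w_k)
\end{equation}
holds for all $v\in V$, $w_k\in V_k$, and $\tau\in(0,\tau_0]$.
By convexity, $1/N$ is admissible.
For $\theta=1$, the following is the method of~\cite[section~4]{P22}.
The damping by $\theta$ is borrowed from Liang, Luo, and Sch\"onlieb~\cite{LLS}.

\begin{algorithm}[backtracking and momentum]
\label{Alg}
Let $\rho\in(0,1)$, $\theta\in(0,1]$, and an admissible $\tau_0$ be given.
Start from $u^{(0)}=v^{(0)}\in V$, $\tau^{(0)}=\tau_0$, and $t_0=1$.
For $n=0,1,2,\dots$, do the following.
\begin{enumerate}
\item For each $k$, let $w_k$ minimize $E(v^{(n)}+\cdot\,)$ over $V_k$.
\item Let $\tau^{(n+1)}$ be the first of $\tau^{(n)}/\rho,\ \tau^{(n)},\ \rho\tau^{(n)},\dots$ that satisfies~\eqref{test} with $v=v^{(n)}$, and put $u^{(n+1)}=v^{(n)}+\tau^{(n+1)}\sum_k w_k$.
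\item If $\langle v^{(n)}-u^{(n+1)},u^{(n+1)}-u^{(n)}\rangle>0$, \emph{restart}: put $t_{n+1}=1$ and $\beta_n=0$.
Otherwise put $t_{n+1}=\frac12\big(1+\sqrt{1+4\theta t_n^2}\big)$ and $\beta_n=(t_n-1)/t_{n+1}$.
\item Put $v^{(n+1)}=u^{(n+1)}+\beta_n(u^{(n+1)}-u^{(n)})$.
\end{enumerate}
\end{algorithm}

Since $\tau_0$ is always accepted, all step sizes lie in the grid $\cT=\{\tau_0\rho^{-j}:j=0,1,\dots\}$.
The restarts divide a run into \emph{epochs}.
Within an epoch, we denote the iterates by $u_0,u_1,\dots$ and the step sizes by $\sigma_1,\sigma_2,\dots$.
The $j$th step starts from
\[
\hat u_j=u_{j-1}+b_j(u_{j-1}-u_{j-2}),
\]
where $b_1=0$, $b_{j+1}=(T_j-1)/T_{j+1}$, $T_1=1$, and $T_{j+1}^2-T_{j+1}=\theta T_j^2$.
The numbers $T_j$ increase to $1/(1-\theta)\in(1,\infty]$, so that
\begin{equation}
\label{Tj}
T_{j+1}-1\le\theta T_j,\qquad b_2=0,\qquad 0\le b_j\le\theta,\qquad b_j\to\theta .
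\end{equation}

We call~\eqref{model} \emph{linear} if $E(u)=\frac12\|u\|_A^2-f(u)$, where $\|\cdot\|_A$ is an equivalent Hilbert norm and $f\in V^*$.
After a translation we may assume $f=0$ and $u^*=0$.
Let $P_k$ be the $A$-orthogonal projection onto $V_k$, and let $P=\sum_kP_k$.
Inequality~\eqref{test} becomes $\tau\|\sum_kw_k\|_A^2\le\sum_k\|w_k\|_A^2$, so every $\tau_0\le1/\|P\|_A$ is admissible.
The local corrections at $v$ are $w_k=-P_kv$.
Hence $u_j=(I-\sigma_jP)\hat u_j$, and a trial step size $\tau$ is accepted if and only if
\begin{equation}
\label{lintest}
\tau\|P\hat u_j\|_A^2\le\langle P\hat u_j,\hat u_j\rangle_A .
\end{equation}
Unless we say otherwise, the restart test of a linear problem uses $\langle\cdot,\cdot\rangle_A$.

Suppose that $u_0$ lies in the span of $A$-orthonormal eigenvectors $e_0,\dots,e_d$ of $P$, with eigenvalues $\lambda_0,\dots,\lambda_d>0$.
Write $u_j=\sum_l\lambda_l^{-1/2}y_{l,j}e_l$.
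Then each \emph{mode} $l$ obeys
\begin{equation}
\label{rec}
\hat y_{l,j}=y_{l,j-1}+b_j(y_{l,j-1}-y_{l,j-2}),\qquad y_{l,j}=(1-\sigma_j\lambda_l)\hat y_{l,j},
\end{equation}
and the two decisions of the algorithm are governed by
\begin{equation}
\label{QR}
Q_j(\tau)=\sum_{l=0}^d(1-\tau\lambda_l)\hat y_{l,j}^2,\qquad
R_j=\sum_{l=0}^d\hat y_{l,j}(y_{l,j}-y_{l,j-1}).
\end{equation}
Namely, $\tau$ is accepted if and only if $Q_j(\tau)\ge0$, and step $j$ ends with a restart if and only if $R_j>0$.
Note that $Q_j$ is nonincreasing in $\tau$ and that mode $l$ contributes $\hat y_{l,j}y_{l,j}$ to $Q_j(\sigma_j)$.

\section{Divergence for linear problems}
\label{Sec:Div}
Our plan is to prescribe the step sizes of an epoch, to choose eigenvalues for which the epoch multiplies every mode by $\pm\Gamma$ with $\Gamma>1$, and to verify that Algorithm~\ref{Alg} makes the prescribed decisions.
Mode $0$ will be slow and the others fast.
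The largest step size is
\[
\sbar=\tau_0\rho^{-M},
\]
where $M$ is large.
The letters $c$ and $C$ denote positive constants independent of $M$.

We begin with the function that describes the slow mode during a long climb of the step size.
Let $X(a)=\sum_{i\ge0}X_i(-a)^i$, where $X_0=1$ and
\[
(1-\rho^i)(1-\theta\rho^i)X_i=\rho^{i-1}(1+\theta-\theta\rho^{i-1})X_{i-1}.
\]
This function is entire, and comparison of coefficients gives
\begin{equation}
\label{X}
X(a)=(1-a)\hat X(a),\qquad\text{where}\quad \hat X(a)=(1+\theta)X(\rho a)-\theta X(\rho^2a).
\end{equation}
Let $a_*\in(0,1]$ be the first positive zero of $X$, and put $D(a)=X(\rho a)-X(a)$.
By~\eqref{X}, $D(a)=\theta D(\rho a)+a\hat X(a)$, whence
\begin{equation}
\label{D}
D(a)=\sum_{i\ge0}\theta^i\rho^ia\,\hat X(\rho^ia).
\end{equation}

\begin{lemma}
\label{Lem:X}
On $[0,a_*]$ we have $D\ge0$, $0\le X\le\hat X\le1$, and $1-X(a)\le a/(1-\rho)^2$.
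In particular, $a_*\ge(1-\rho)^2$.
\end{lemma}
\begin{proof}
For $a<a_*$, \eqref{X} gives $\hat X\ge X>0$, so $D\ge0$ by~\eqref{D}.
Since $1-X(a)=\sum_{i\ge0}D(\rho^ia)$, we get $X\le1$ and $\hat X(a)=X(\rho a)-\theta D(\rho a)\le1$.
Now~\eqref{D} gives $D(a)\le a/(1-\rho)$, and summation bounds $1-X$.
The endpoint $a_*$ is covered by continuity.
\end{proof}

The next lemma says that the algorithm keeps climbing as long as the fast modes start small and are still bounded at the top.

\begin{lemma}
\label{Lem:climb}
Fix $h\ge0$ and $\sigma_1,\dots,\sigma_{h+1}\in\cT$, and continue with $\sigma_{j+1}=\sigma_j/\rho$ up to $\sigma_J=\sbar$.
Let $M\to\infty$ along a sequence for which $\sbar\lambda_0\to a\in(0,a_*)$ and each $\lambda_l$, $l\ge1$, has a positive limit.
Let $y_{l,j}$ solve~\eqref{rec} with $y_{0,0}=1$.
\begin{enumerate}
\item[(i)] We have $y_{0,J}\to X(a)$ and $y_{0,J-1}\to X(\rho a)$.
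For large $M$ and $1\le j\le J$, mode $0$ contributes at least $c$ to $Q_j(\sigma_j)$ and at most $-c\sigma_j\lambda_0$ to $R_j$.
\item[(ii)] Suppose that $|y_{l,h}|+|\hat y_{l,h+1}|\le C\rho^M$ and $|y_{l,J}|\le C$ for $l\ge1$.
Then, for large $M$, we have $|y_{l,j}|\le C\rho^M$ for $l\ge1$ and $h\le j<J$, and $Q_j(\sigma_j)>0>R_j$ for $h<j\le J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $x_j=y_{0,j}$ and $\alpha_j=\sigma_j\lambda_0\le C\rho^{J-j}$.
The differences $\Delta_j=x_{j-1}-x_j$ satisfy
\begin{equation}
\label{Delta}
\Delta_j=b_j\Delta_{j-1}+\alpha_j\hat x_j .
\end{equation}
Thus $|\Delta_j|\le C\rho^{J-j}\max_{i<j}|x_i|$.
As $\prod_{i\ge0}(1+C\rho^i)<\infty$, the $x_j$ are bounded, and therefore
\begin{equation}
\label{near1}
|x_j-1|\le C\rho^{J-j}.
\end{equation}
Take any subsequence along which $x_{J-i}$ converges for every $i$, and write the limit as $X(\rho^ia)+g_i$.
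Then $g_i\to0$ by~\eqref{near1}, and
\[
g_{i+1}-g_i=\theta(g_{i+2}-g_{i+1})+\rho^ia\big((1+\theta)g_{i+1}-\theta g_{i+2}\big).
\]
Summing twice gives $|g_i|\le3\rho^i(1-\rho)^{-2}\sup_{i'\ge i}|g_{i'}|$.
So $g_i=0$ for large $i$, and then for all $i$ by the recurrence.
This proves $x_{J-i}\to X(\rho^ia)$ and $\hat x_{J-i}\to\hat X(\rho^ia)>0$ for each $i$.
Together with~\eqref{near1}, it yields $\hat x_j\ge c$ for all $j\le J$.
The remaining claims follow because $\alpha_j\le a+o(1)<1$ and, by~\eqref{Delta}, $\Delta_j\ge\alpha_j\hat x_j$.

(ii) Fix $l\ge1$ and omit it from the notation for $y$.
Choose $j_1>h$, independent of $M$, with $\sigma_j\lambda_l\ge2$ for $j\ge j_1$.
The bound on $y_j$ is clear for $h\le j\le j_1$.
Let $j_1<j<J$.
If $|y_j|\ge|y_{j-1}|$, then $|y_{j+1}|\ge|\hat y_{j+1}|\ge|y_j|$, and repeating this argument gives
\[
|y_j|\le|\hat y_J|=|y_J|/(\sbar\lambda_l-1)\le C\rho^M .
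\]
Thus $|y_j|\le\max\{|y_{j-1}|,C\rho^M\}$ in every case, and the bound follows by induction.
Consequently the fast modes contribute $O(\rho^{2M})$ to $Q_j(\sigma_j)$ and $R_j$ if $h<j<J$, and $O(\rho^M)$ if $j=J$.
Since $\sigma_j\lambda_0\ge c\rho^M$ and $\sigma_J\lambda_0\ge c$, part~(i) shows that mode $0$ determines both signs.
\end{proof}

The climb will be followed by a fixed list $s_1,\dots,s_m\in\cT$ of step sizes, with a restart after $s_r$, where $1\le r\le m$.
An epoch thus has the step sizes
\begin{equation}
\label{schedule}
s_{r+1},\dots,s_m,\qquad s_m/\rho,\ s_m/\rho^2,\ \dots,\ \sbar,\qquad s_1,\dots,s_r,
\end{equation}
the first group being empty if $r=m$.
As before, $J$ is the position of $\sbar$, and we let $L=J+r=M+O(1)$ be the length of the epoch.
Under~\eqref{rec}, the first $j$ steps multiply a mode with eigenvalue $\lambda$ by a polynomial $p_j(\lambda)$.
We write $q_M=p_L$.

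\begin{lemma}
\label{Lem:tune}
There is a sequence $M\to\infty$ along which, for every fixed $\mu>0$,
\[
\max\{|q_M(\lambda)|:\mu-\rho^{2M}\le\lambda\le\mu\}\to\infty .
\]
\end{lemma}
\begin{proof}
The polynomial $p_j$ has degree $j$ and leading coefficient $B_j=\prod_{i\le j}(-\sigma_i(1+b_i))$.
The reversed polynomials $F_j(\zeta)=\zeta^jp_j(1/\zeta)/B_j$ satisfy $F_0=1$, $F_1=1-\zeta/\sigma_1$, and
\[
F_j=\Big(1-\frac{\zeta}{\sigma_j}\Big)\Big(F_{j-1}+\frac{b_j\,\zeta}{(1+b_j)(1+b_{j-1})\sigma_{j-1}}F_{j-2}\Big).
\]
Since $\sum_j1/\sigma_j\le C$, we have $|F_L(\zeta)|\le e^{C|\zeta|}$ on $\mathbb C$, while $F_L(0)=1$.
By Montel's theorem, $F_L$ converges locally uniformly, along a sequence of $M$, to an entire function that is not identically zero.
Some derivative of the limit, say of order $\nu\ge0$, does not vanish at $1/\mu$.
Hence $|F_L^{(\nu)}|\ge c$ near $1/\mu$ for large $M$.
Taking a $\nu$th finite difference on the interval $[1/\mu,1/(\mu-\rho^{2M})]$, we find a point of that interval at which $|F_L|\ge c\rho^{2\nu M}$.
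Finally, $q_M(\lambda)=B_L\lambda^LF_L(1/\lambda)$, and $|B_L|\lambda^L\ge C^{-M}\rho^{-M^2/2}$ for $\lambda$ near $\mu$.
\end{proof}

We now describe the steps $s_1,\dots,s_m$ in the limit $M\to\infty$, in which the slow eigenvalue becomes zero.

\begin{definition}
\label{Def:descent}
In addition to $r$ and $s_1,\dots,s_m$, let $a\in(0,a_*)$ and $\mu_l,Y_l>0$, $1\le l\le d$, be given.
Put $\mu_0=0$, and let $\gamma_i=\theta$ for $i\le r$ and $\gamma_i=b_{i-r}$ for $i>r$.
Starting from
\[
(\eta_{0,-1},\eta_{0,0})=(X(\rho a),X(a)),\qquad(\eta_{l,-1},\eta_{l,0})=(0,Y_l)\quad(l\ge1),
\]
define for $1\le i\le m$
\[
\hat\eta_{l,i}=\eta_{l,i-1}+\gamma_i(\eta_{l,i-1}-\eta_{l,i-2}),\qquad\eta_{l,i}=(1-s_i\mu_l)\hat\eta_{l,i}.
\]
Let $\bar Q_i$ and $\bar R_i$ be given by~\eqref{QR} with $\eta,\mu$ in place of $y,\lambda$, and set $s_0=\infty$.
These data form a \emph{descent} if the following conditions hold.
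\begin{enumerate}
\item[(D1)] For each $i$, we have $\bar Q_i(s_i)>0$.
Moreover, either $s_i=s_{i-1}/\rho$, or $s_i\le s_{i-1}$ and $\bar Q_i(s_i/\rho)<0$.
\item[(D2)] We have $\bar R_r>0$, and $\bar R_i<0$ for $i\notin\{r,m\}$.
\item[(D3)] For each $l\ge1$, there is $i<m$ with $s_i=s_{i+1}=1/\mu_l$.
\item[(D4)] We have $|\eta_{0,r}|>1$.
\end{enumerate}
\end{definition}

A descent satisfies
\begin{equation}
\label{qvalues}
q_M(\mu_l)=0\quad(l\ge1),\qquad q_M(\lambda_0)\to\eta_{0,r}\quad\text{if }\sbar\lambda_0\to a .
\end{equation}
Indeed, by~(D3), either two consecutive $p_j$ vanish at $\mu_l$ or the last step size in~\eqref{schedule} is $1/\mu_l$.
The limit follows from Lemma~\ref{Lem:climb}(i) and $b_j\to\theta$.

\begin{proposition}
\label{Prop:close}
Given a descent, suppose that along a sequence $M\to\infty$ we have $\sbar\lambda_0\to a$ and
\begin{equation}
\label{match}
|\lambda_l-\mu_l|\le\rho^{2M},\qquad|q_M(\lambda_l)|=|q_M(\lambda_0)|=:\Gamma\qquad(1\le l\le d).
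\end{equation}
Then for large $M$ we have $\Gamma>1$, and there is $u_0$ with the following property.
If an epoch of Algorithm~\ref{Alg} starts at $u_0$ with previous step size $s_r$, then this epoch and all later ones have the step sizes~\eqref{schedule} and multiply each mode by $\pm\Gamma$.
All decisions are made by strict inequalities, and the coordinates at the end of the first of these epochs tend to $(\eta_{l,r})_{l=0}^d$.
\end{proposition}
\begin{proof}
We have $\Gamma\to|\eta_{0,r}|>1$ by~\eqref{qvalues}.
Run~\eqref{rec} through two consecutive epochs with the step sizes~\eqref{schedule}, ignoring the tests for the moment.
Each mode in the second epoch is $\pm\Gamma$ times the same mode in the first, so $Q_j$ and $R_j$ are multiplied by $\Gamma^2$.
It is therefore enough to verify the decisions during the first climb and during the $m$ steps that follow it.

Take $y_{0,0}=1$.
For $l\ge1$ we have $q_M(\lambda_l)\ne0$, so we can choose $y_{l,0}$ such that
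\[
\max\{|y_{l,J-1}|,|y_{l,J}|\}=Y_l .
\]
All coordinates stay bounded during the next $m$ steps.
By~(D3) and~\eqref{match}, every fast mode is $O(\rho^{2M})$ after each of the last two of these steps.
These two steps immediately precede the second climb.
Dividing by $\Gamma$, we obtain the hypotheses of Lemma~\ref{Lem:climb}(ii), with $h=m-r$, for the first climb.
Hence, throughout the climb, the first trial step size is accepted and there is no restart.
Moreover $y_{l,J-1}\to0$, so we may choose the sign of $y_{l,0}$ to make $y_{l,J}=Y_l$.

It follows that the coordinates in the next $m$ steps converge to the $\eta_{l,i}$, and the quantities~\eqref{QR} to $\bar Q_i$ and $\bar R_i$.
For large $M$, (D1) and the monotonicity in $\tau$ show that backtracking selects $s_i$.
Condition~(D2) gives the prescribed restart decisions, except at the step $i=m$ when $m>r$.
At that step the fast modes contribute $O(\rho^{2M})$ to the restart test, while mode $0$ contributes at most $-c\rho^M$ by Lemma~\ref{Lem:climb}(i).
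So there is no restart there either.
\end{proof}

It remains to find a descent.
We use a relay of fast modes, each of which hides the uphill motion from the restart test until the next one takes over.

\begin{lemma}
\label{Lem:relay}
Suppose that
\begin{equation}
\label{criterion}
\theta X(\rho a_*)>1-\theta .
\end{equation}
Then there is a descent with $r=m$, $s_m=\tau_0$, and $\mu_l\le1/\tau_0$ for all $l$.
\end{lemma}
\begin{proof}
Choose $d$ with $(\theta+\dots+\theta^{2d})X(\rho a_*)>1$, and let $r=m=2d$.
The slow mode is
\[
x_i:=\eta_{0,i}=X(a)-(\theta+\dots+\theta^i)D(a),\qquad\hat\eta_{0,i}=x_i .
\]
At $a=a_*$ we have $x_i<0$ and $0<(x_i-x_{i-1})/x_i\le1/i$ for $i\ge1$.
We can therefore fix $a<a_*$ such that
\begin{equation}
\label{slow}
x_i<0\ \ (i\ge1),\qquad|x_m|>1,\qquad0<x_i(x_i-x_{i-1})<\tfrac23x_i^2\ \ (2\le i\le m).
\end{equation}
Let $\varepsilon\le1/2$ be a power of $\rho$, to be taken small, and set
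\[
\mu_l=\varepsilon^{d-l}/\tau_0,\qquad s_{2l-1}=s_{2l}=1/\mu_l\qquad(1\le l\le d).
\]
Then (D3) and (D4) hold, and the $s_i$ are nonincreasing.

Consider a mode $l\ge1$.
For $i\le2l-2$, its factor $1-s_i\mu_l$ is at most $1-1/\varepsilon$, with equality at $i=2l-2$.
Hence $\eta_{l,0},\dots,\eta_{l,2l-2}$ alternate in sign and grow in modulus by at least the factor $1/\varepsilon-1$ per step.
For $i\le2l-1$, the number $\hat\eta_{l,i}$ has the sign of $\eta_{l,i-1}$ and at least its modulus.
Furthermore, $\eta_{l,i}=0$ for $i\ge2l-1$, $\hat\eta_{l,2l}=-\theta\eta_{l,2l-2}$, and $\hat\eta_{l,i}=0$ for $i>2l$.
In particular, the contributions of this mode to $\bar Q_i(s_i)$, $\bar Q_i(s_i/\rho)$, and $\bar R_i$ are never positive.
Choose $Y_l$ so that $H_l=|\eta_{l,2l-2}|$ satisfies
\[
H_1^2=1/\varepsilon,\qquad H_l^2=\tfrac34(1/\varepsilon-1)x_{2l-2}^2\quad(l\ge2).
\]
Then $H_l\to\infty$ as $\varepsilon\to0$.

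The contribution $\hat\eta_{l,i}\eta_{l,i}$ to $\bar Q_i(s_i)$ is $O(\varepsilon^2)$ for $i<2l-2$, equals $-\frac34x_i^2$ for $i=2l-2$, and vanishes afterwards.
Hence $\bar Q_i(s_i)\ge\frac14x_i^2-O(\varepsilon^2)>0$.
For $i\in\{2l-1,2l\}$ we also have
\[
\bar Q_i(s_i/\rho)\le x_i^2-(1/\rho-1)\theta^2H_l^2<0 .
\]
This proves (D1) for small $\varepsilon$.

For $i=2l-1$, mode $l$ contributes at most $-H_l^2$ to $\bar R_i$, so $\bar R_i<0$.
For $i=2l<m$, mode $l+1$ contributes at most $\hat\eta_{l+1,i}\eta_{l+1,i}=-\frac34x_i^2$, so $\bar R_i<0$ by~\eqref{slow}.
For $i=m$, only the slow mode contributes, and $\bar R_m>0$ by~\eqref{slow}.
This proves (D2).
\end{proof}

\begin{theorem}
\label{Thm:linear}
Let $\rho\in(0,1)$, and let $\theta=1$ or, more generally, let $\theta$ satisfy~\eqref{criterion}.
There are a Euclidean space $V$, a decomposition of $V$, an integer $L$, a number $\Gamma>1$, and $u^{(0)}\ne0$ such that Algorithm~\ref{Alg} for $E(u)=\frac12|u|^2$, with the Euclidean restart test, satisfies
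\[
E(u^{(iL)})=\Gamma^{2i}E(u^{(0)}),\qquad i=0,1,2,\dots.
\]
Either of the following can be arranged.
\begin{enumerate}
\item[(a)] There are two subspaces, and $\tau_0=1/2$.
\item[(b)] There are $\dim V$ one-dimensional subspaces, $\tau_0$ is admissible, and the conclusion holds for a nonempty open set of initial guesses.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $X(\rho a_*)>0$, condition~\eqref{criterion} holds for $\theta=1$.
Take the descent of Lemma~\ref{Lem:relay} with $\tau_0=1/2$, and put $\lambda_0=a/\sbar$.
By~\eqref{qvalues}, Lemma~\ref{Lem:tune}, and the intermediate value theorem, there are $\lambda_l<\mu_l\le2$ satisfying~\eqref{match} along a sequence of $M$.
Because $s_r=\tau_0$, the epoch in Proposition~\ref{Prop:close} can be the first epoch of the algorithm.
Only the eigenvalues remain to be realized.

(a) The projections onto two lines in a plane at an angle $\phi$ have a sum with eigenvalues $1\pm\cos\phi$.
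Take the orthogonal sum of $d+1$ such planes, with $\cos\phi_l=|1-\lambda_l|<1$.

(b) The iteration is unchanged if all $\lambda_l$ are multiplied, and $\tau_0$ is divided, by the same constant.
So we may assume $\sum_l\lambda_l=d+1$.
By Horn's theorem~\cite{Horn}, any vector majorized by $(\lambda_l)$ is the diagonal of a real symmetric matrix with these eigenvalues.
This applies to $(1,\dots,1)$.
Write the resulting matrix as $W^{\mathsf T}W$ with $W$ square, and let the $V_k$ be spanned by the columns of $W$, which are unit vectors.
Then $P=WW^{\mathsf T}$ has exactly the eigenvalues $\lambda_l$, and $\tau_0\|P\|\le1$.
As all decisions are strict, nearby initial guesses follow~\eqref{schedule} in the first epoch.
That epoch multiplies each of their modes by $\pm\Gamma$, so they follow~\eqref{schedule} in every epoch.
\end{proof}

Another natural choice for the restart test is the inner product $\langle P^{-1}\cdot,\cdot\rangle_A$ of the preconditioner.
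In this inner product, $Pv$ is the gradient of $E$ at $v$ and~\eqref{lintest} is the sufficient decrease test of~\cite{BT}.
The next result is therefore also a statement about FISTA on a quadratic function of two variables, with step sizes and restarts handled as in Algorithm~\ref{Alg}.

\begin{proposition}
\label{Prop:precond}
For $\theta=1$ and all sufficiently small $\rho$, Theorem~\ref{Thm:linear}(a) also holds with the restart test taken in $\langle P^{-1}\cdot,\cdot\rangle_A$, and the iterates lie in a plane.
\end{proposition}
\begin{proof}
Take $d=1$, $r=m=2$, $s_1=s_2=\tau_0=1/2$, $\mu_1=2$, $a=0.7$, and $Y_1^2=0.18$.
As $\rho\to0$, Lemma~\ref{Lem:X} gives $a<a_*$ and $\hat X(a)\to1$, so $(\eta_{0,0},\eta_{0,1},\eta_{0,2})\to(0.3,-0.4,-1.1)$.
Thus $\bar R_1\to0.28-0.36<0$ and $\bar R_2\to0.77$.
Fix $\rho$ so small that (D2)--(D4) hold and
\begin{equation}
\label{slack}
Y_1^2<a(1-a)\hat X(a)^2;
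\end{equation}
the right-hand side tends to $0.21$.
Choose $\lambda_0$ and $\lambda_1<2$ as in the previous proof, and put $\tilde y_j=(\lambda_0/\lambda_1)^{1/2}y_{1,j}$.

Up to a positive factor, the new restart test is $R_j$ with $\tilde y_j$ in place of $y_{1,j}$.
The proof of Proposition~\ref{Prop:close}, applied to $(y_{0,j},\tilde y_j)$, gives $\tilde y_J=Y_1$, $\tilde y_j=O(\rho^M)$ for $j<J$, and the prescribed restart decisions.
We must recheck the step sizes, since in terms of $\tilde y$ the fast term of $Q_j$ carries the extra factor $\lambda_1/\lambda_0\asymp\rho^{-M}$.
For $j<J$ this term is $O(\rho^M)$ at $\tau=\sigma_j$.
For $j=J$ it equals $(\lambda_1/\lambda_0)Y_1^2/(1-\sbar\lambda_1)\to-Y_1^2/a$, so $Q_J(\sbar)>0$ by~\eqref{slack}.
In the last two steps, $Q_j(\tau_0/\rho)\to-\infty$, so $\tau_0$ is selected.
\end{proof}

\section{The Poisson equation}
\label{Sec:Poisson}
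The construction needs eigenvalues extremely close to reciprocals of grid points.
Overlapping domain decompositions provide such eigenvalues: with two strips, the spectrum of $P$ accumulates exponentially fast at $1$, and $1\in\cT$ when $\tau_0=\rho=1/2$.

Let $\Omega=(0,1)^2$ and, for an overlap width $\delta\in(0,1)$, let
\[
\Omega_1=\big(0,\tfrac{1+\delta}2\big)\times(0,1),\qquad\Omega_2=\big(\tfrac{1-\delta}2,1\big)\times(0,1).
\]
We take $V=H_0^1(\Omega)$ with the inner product $\int_\Omega\nabla u\cdot\nabla v$, the subspaces $V_k=H_0^1(\Omega_k)$, and the energy $E(u)=\frac12\int_\Omega|\nabla u|^2-f(u)$.
The following computation is classical.

\begin{lemma}
\label{Lem:spectrum}
The operator $P$ has mutually orthogonal eigenfunctions with the eigenvalues $1-c_\nu(\delta)$, $\nu=1,2,\dots$, where
\begin{equation}
\label{cnu}
c_\nu(\delta)=\frac{\sinh(\nu\pi(1-\delta)/2)}{\sinh(\nu\pi(1+\delta)/2)}
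=\exp\Big(-\int_{\nu\pi(1-\delta)/2}^{\nu\pi(1+\delta)/2}\coth t\,dt\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi_k\in V$ be equal to $\sin(\nu\pi x_2)$ on the segment $\partial\Omega_k\cap\Omega$ and harmonic on both sides of it.
Then $\psi_k\perp V_k$.
By separation of variables, $\psi_1=c_\nu\psi_2$ outside $\Omega_2$, so $P_2\psi_1=\psi_1-c_\nu\psi_2$.
Symmetrically, $P_1\psi_2=\psi_2-c_\nu\psi_1$.
Hence $P(\psi_1+\psi_2)=(1-c_\nu)(\psi_1+\psi_2)$.
Different frequencies $\nu$ are orthogonal.
\end{proof}

Here we use only the fast eigenvalue $\mu_1=1$, so the relay of Lemma~\ref{Lem:relay} has to be replaced by a descent with a single fast mode.

\begin{lemma}
\label{Lem:table}
Let $\theta=1$ and $\rho=\tau_0=1/2$.
There are $0<a_1<a_2<a_*$ and $Y_1>0$ such that, for all $a\in[a_1,a_2]$, the data
\[
d=1,\qquad\mu_1=1,\qquad r=4,\qquad(s_1,\dots,s_{10})=(1,2,1,2,4,1,2,4,1,1)
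\]
form a descent with $1.15<|\eta_{0,4}|<2$ and $\eta_{1,4}\ne0$.
\end{lemma}
\begin{proof}
The product $\prod_{i\ge0}(1-2^{1-i}a)$ satisfies~\eqref{X} and equals $1$ at $a=0$, so it is $X(a)$.
Thus $a_*=1/2$ and $D(a_*)=\prod_{i\ge1}(1-2^{-i})=0.28878\ldots$.
All the required inequalities are strict and continuous in $a$, so it suffices to check them at $a=a_*$.
We measure coordinates in units of $D(a_*)$ and take $Y_1=15/8$.
The recurrence gives the following values, with the last four columns rounded.
\[
\begin{array}{c|cccc|cccccc}
i&1&2&3&4&5&6&7&8&9&10\\\hline
\gamma_i&1&1&1&1&0&0&0.2818&0.4340&0.5311&0.5988\\
s_i&1&2&1&2&4&1&2&4&1&1\\
\hat\eta_{0,i}&-1&-2&-3&-4&-4&-4&-4&-4&-4&-4\\
\hat\eta_{1,i}&\frac{15}4&-\frac{15}8&\frac{15}4&-\frac{15}8&\frac{15}8&-\frac{45}8&1.585&-2.273&11.281&-4.083\\[2pt]
\eta_{1,i}&0&\frac{15}8&0&\frac{15}8&-\frac{45}8&0&-1.585&6.818&0&0
\end{array}
\]
We have $\bar Q_i(\tau)=\hat\eta_{0,i}^2-(\tau-1)\hat\eta_{1,i}^2$.
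In the columns with $s_i=1$, $|\hat\eta_{1,i}|>|\hat\eta_{0,i}|>0$, so $\bar Q_i(1)>0>\bar Q_i(2)$.
In the other columns, $s_i=2s_{i-1}$ and $\bar Q_i(s_i)>0$; the closest cases are $(15/8)^2<4$ and $3\cdot2.28^2<16$.
This is (D1).
Next,
\[
(\bar R_1,\bar R_2,\bar R_3,\bar R_4)=\big(1-\tfrac{225}{32},\ 2-\tfrac{225}{64},\ 3-\tfrac{225}{32},\ 4-\tfrac{225}{64}\big),
\]
of which only the last is positive.
For $5\le i\le9$ the slow mode is at rest, and $\bar R_i=\hat\eta_{1,i}(\eta_{1,i}-\eta_{1,i-1})<0$.
This is (D2).
Finally, $s_9=s_{10}=1$, and in the original units $|\eta_{0,4}|=4D(a_*)=1.155\ldots$.
\end{proof}

\begin{theorem}
\label{Thm:Poisson}
Let $\theta=1$ and $\rho=\tau_0=1/2$.
There are arbitrarily small overlap widths $\delta$ with the following property.
For every $f\in H^{-1}(\Omega)$, there are $u^{(0)}\in H_0^1(\Omega)$, integers $n_0$ and $L$, and $\Gamma>1.15$ such that Algorithm~\ref{Alg}, with the restart test in the $H_0^1$ inner product, satisfies
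\[
E(u^{(n_0+iL)})-E(u^*)=\Gamma^{2i}\big(E(u^{(n_0)})-E(u^*)\big)>0,\qquad i=0,1,2,\dots.
\]
\end{theorem}
\begin{proof}
We use the descents of Lemma~\ref{Lem:table}, which share the polynomial $q_M$, and let $M\to\infty$ as in Lemma~\ref{Lem:tune}.

First, we choose $\delta$ and $\nu$ so that $\lambda_0=1-c_1(\delta)$ and $\lambda_1=1-c_\nu(\delta)$ satisfy~\eqref{match}.
Define $\delta_1<\delta_2$ by $\sbar(1-c_1(\delta_i))=a_i$.
By~\eqref{cnu}, $\delta_i\to0$ and $\delta_2/\delta_1\to a_2/a_1>1$.
By~\eqref{qvalues} and the compactness of $[a_1,a_2]$, for large $M$ we have
\begin{equation}
\label{between}
1.15<|q_M(1-c_1(\delta))|<2\qquad(\delta_1\le\delta\le\delta_2).
\end{equation}
Let $\omega$ be the smallest positive number with $|q_M(1-\omega)|=2$.
Since $q_M(1)=0$, Lemma~\ref{Lem:tune} gives $\omega\le4^{-M}$.
By Markov's inequality, a polynomial of degree $L$ bounded by $2$ on an interval of length $\omega$ has derivative at most $4L^2/\omega$ there.
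Hence
\begin{equation}
\label{Markov}
|q_M(1-t)|\le4L^2t/\omega\qquad(0\le t\le\omega).
\end{equation}
Let $\nu=\lfloor\log(1/\omega)/(\pi\sqrt{\delta_1\delta_2})\rfloor$, which tends to infinity.
Then~\eqref{cnu} shows that
\[
\frac{\log c_\nu(\delta_1)}{\log\omega}\to\sqrt{a_1/a_2}<1,\qquad
\frac{\log c_\nu(\delta_2)}{\log\omega}\to\sqrt{a_2/a_1}>1 .
\]
So $c_\nu(\delta')=\omega$ for some $\delta'\in(\delta_1,\delta_2)$.
The function $\delta\mapsto|q_M(1-c_\nu(\delta))|$ equals $2$ at $\delta'$.
Its value at $\delta_2$ tends to zero, by~\eqref{Markov} and $L=M+O(1)$.
In view of~\eqref{between}, it equals $|q_M(1-c_1(\delta))|$ at some $\delta\in(\delta',\delta_2)$, and there $c_\nu(\delta)<\omega\le\rho^{2M}$.
Passing to a subsequence along which $\sbar\lambda_0$ converges, we can apply Proposition~\ref{Prop:close}.
It yields a divergent sequence of epochs, each entered with previous step size $s_4=2$.

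Next, we reach this sequence from the initial step size $\tau^{(0)}=1/2$.
Prescribe for the first epoch the step sizes $1,2,4,\dots,\sbar,s_1,\dots,s_4$, and let $J$ now be the position of $\sbar$ in this list.
The first step is accepted because $\lambda_0,\lambda_1<1$, and it causes no restart because $b_1=0$.
It multiplies the fast mode by $c_\nu\ne0$.
Since $b_2=0$, the second step multiplies this mode by $1-2\lambda_1\le-1/2$.
From then on, the mode alternates in sign and grows in modulus up to step $J$.
Thus $y_{1,J}$ is a nonzero multiple of $y_{1,0}$, and
\[
|y_{1,1}|=|\hat y_{1,2}|\le2|\hat y_{1,J}|\le C\rho^M|y_{1,J}| .
\]
Take $y_{0,0}=1$ and choose $y_{1,0}$ such that $y_{1,J}=\chi Y_1$, where $\chi=\chi_M\to1$ is still free.
Lemma~\ref{Lem:climb} with $h=1$ and the first four steps of the descent show that, for large $M$, the algorithm follows this epoch and restarts at its end.
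The final coordinates are $\eta_{0,4}+o(1)$ and $\chi(\eta_{1,4}+o(1))$, where the $o(1)$ terms do not depend on $\chi$.
The first epoch in Proposition~\ref{Prop:close} ends at coordinates that tend to the same nonzero limits.
Hence some $\chi=1+o(1)$ makes the two end points proportional.
The algorithm is invariant under scaling of the error, so it continues along the divergent sequence.
\end{proof}

\begin{remark}
\label{Rem:scope}
These linear examples are ill-conditioned and depend on the exact equalities~\eqref{match}.
In Theorem~\ref{Thm:Poisson}, moreover, the initial error lies in a two-dimensional invariant subspace.
The examples rule out a general convergence theorem.
They do not show that divergence is typical or survives rounding errors, and they are consistent with the experiments in~\cite{P22}.
\end{remark}

\section{Damping the momentum}
\label{Sec:Damp}
We now ask which values of $\theta$ restore convergence.
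The relation between momentum and step sizes imposed in~\cite{SGB}, namely $\sigma_jT_j(T_j-1)\le\sigma_{j-1}T_{j-1}^2$, is guaranteed when $\theta\le\rho$.
Linear problems allow more.
In the first part of the next proof we use the Lyapunov function of~\cite{BT,SGB}, with an identity in place of the convexity inequality.
That quadratic behavior of the energy leaves room in such arguments is known from the continuous-time analysis in~\cite{ADR}.

\begin{proposition}
\label{Prop:conv}
Consider a finite-dimensional linear problem, and allow the restarts to occur at arbitrary iterations.
If $\theta\le\sqrt\rho$ or $\theta<1/2$, then the iterates of Algorithm~\ref{Alg} converge to $u^*$.
The same holds for $\theta=1$ if the step size is held at $\tau_0$.
\end{proposition}
\begin{proof}
Let $0<\lambda_0\le\dots\le\lambda_d$ be all the eigenvalues of $P$.
Within an epoch, put $z_0=u_0$ and $z_j=T_ju_j-(T_j-1)u_{j-1}$.
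Then
\begin{equation}
\label{z}
T_j\hat u_j=z_{j-1}+(T_j-1)u_{j-1},\qquad z_j=z_{j-1}-T_j\sigma_jP\hat u_j .
\end{equation}

First, suppose that $\theta\le\sqrt\rho$ or that the step size is constant.
By~\eqref{Tj}, $\sigma_j(T_j-1)^2\le\sigma_{j-1}T_{j-1}^2$ for $j\ge2$.
Let $\|u\|_*^2=\langle P^{-1}u,u\rangle_A$, $\Phi_0=\|u_0\|_*^2$, and $\Phi_j=\|z_j\|_*^2+\sigma_jT_j^2\|u_j\|_A^2$.
Inequality~\eqref{lintest} gives $\|u_j\|_A^2\le\|\hat u_j\|_A^2-\sigma_j\langle P\hat u_j,\hat u_j\rangle_A$.
With~\eqref{z} we obtain
\begin{align*}
\Phi_j&\le\|z_{j-1}\|_*^2-2\sigma_jT_j\langle\hat u_j,z_{j-1}\rangle_A+\sigma_jT_j^2\|\hat u_j\|_A^2\\
&=\|z_{j-1}\|_*^2+\sigma_j(T_j-1)^2\|u_{j-1}\|_A^2-\sigma_j\|z_{j-1}\|_A^2
\le\Phi_{j-1}-\tau_0\|z_{j-1}\|_A^2 .
\end{align*}
Hence $\|z_j\|_*^2\le(1-\tau_0\lambda_0)\|u_0\|_*^2$ for $j\ge1$.
The same bound holds for $u_j$, which is a convex combination of $z_1,\dots,z_j$.
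This proves convergence if there are infinitely many epochs.
In an infinite epoch, we have $z_j\to0$.
Since $u_j=(1-1/T_j)u_{j-1}+z_j/T_j$ and $T_j\le j$, it follows that $u_j\to0$.

Next, suppose that $\theta<1/2$, so that $T_j-1\le\theta':=\theta/(1-\theta)<1$.
We show by induction on $l$ that mode $l$ tends to zero.
Let $y$ and $\zeta$ be its coordinates in $u_{j-1}$ and $z_{j-1}$, and put $S=\max\{|y|,|\zeta|\}$, $T=T_j$, and $\alpha=\sigma_j\lambda_l\ge\tau_0\lambda_0$.
By~\eqref{z}, one step gives
\[
\zeta^+=(1-\alpha)\zeta-\alpha(T-1)y,\qquad y^+=(1-1/T)y+\zeta^+/T .
\]
If $\alpha\le1$, then $S^+\le\kappa S$ with $\kappa=1-\tau_0\lambda_0(1-\theta')/2<1$.
If $\alpha>1$, then $Q_j(\sigma_j)\ge0$ implies $(\alpha-1)\hat y_{l,j}^2\le\sum_{l'<l}\hat y_{l',j}^2$, and also $\alpha\le\lambda_l/\lambda_0$ unless $\hat u_j=0$.
In either case,
\[
|y^+|^2\le\frac{\lambda_l}{\lambda_0}\sum_{l'<l}\hat y_{l',j}^2 ,
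\]
which tends to zero along the run by the induction hypothesis.
Such a step differs from a step with $\alpha=1$ by at most $2|y^+|$ in each coordinate.
A restart replaces $\zeta$ by $y$ and does not increase $S$.
Thus $S^+\le\kappa S+o(1)$ at every iteration, and $S\to0$.
\end{proof}

In particular, momentum without backtracking converges on the problems of Theorem~\ref{Thm:linear}, and so does backtracking without momentum, by~\cite{P22}.

Let $\theta_*(\rho)$ be the infimum of those $\theta\in(0,1]$ for which Algorithm~\ref{Alg} fails to converge to $u^*$ for some finite-dimensional linear problem, decomposition, admissible $\tau_0$, and initial guess.

\begin{theorem}
\label{Thm:threshold}
There is an absolute constant $C$ such that, for every $\rho\in(0,1)$, we have $\theta_*(\rho)<1$ and
\[
\max\big\{\tfrac12,\sqrt\rho\big\}\le\theta_*(\rho)\le\min\big\{\tfrac12+C\rho,\ \sqrt\rho+C(1-\rho)^2\big\}.
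\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{Prop:conv}.
By Theorem~\ref{Thm:linear}, every $\theta$ satisfying~\eqref{criterion} is an upper bound.
Write $\epsilon=1-\rho$.

Fix $i$ with $\rho^i\le\epsilon^2/2$.
By Lemma~\ref{Lem:X}, the $i$th term of~\eqref{D} alone gives $X(\rho a_*)=D(a_*)\ge(\theta\rho)^i\epsilon^2/2$.
So~\eqref{criterion} holds for $\theta$ near $1$, and $\theta_*<1$.
After enlarging $C$, it now suffices to prove the first upper bound for small $\rho$ and the second for small $\epsilon$.
The first follows from $X(\rho a_*)\ge1-\rho/\epsilon^2$, which shows that~\eqref{criterion} holds when $\theta(2-\rho/\epsilon^2)>1$.

For the second, suppose that $\sqrt\rho\le\theta<1$ and that~\eqref{criterion} fails.
Put $a_i=\rho^ia_*$, $x_i=X(a_i)$, and $\hat x_i=\hat X(a_i)$.
By Lemma~\ref{Lem:X}, the $x_i$ increase from $x_0=0$ to $1$.
Let $k=\lceil1/\epsilon\rceil$.
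For $0\le i<k$, \eqref{D} gives
\[
x_{i+1}-x_i\ge\sum_{j=k}^{2k-1}\theta^{j-i}a_jx_j\ge k\rho^{4k}a_*x_k .
\]
Summing over $i$ and dividing by $x_k>0$, we find
\begin{equation}
\label{astar}
a_*\le k^{-2}\rho^{-4k}\le C\epsilon^2 .
\end{equation}

Let $T=1/(1-\theta)\ge1/\epsilon$ and $\zeta_i=Tx_i-(T-1)x_{i+1}$.
As in~\eqref{z}, we have $T\hat x_i=\zeta_{i+1}+\theta Tx_{i+1}$ and $\zeta_i=\zeta_{i+1}-Ta_i\hat x_i$.
Thus the $\zeta_i$ increase to $1$ from $\zeta_0=-\theta X(\rho a_*)/(1-\theta)\ge-1$, so that $|\zeta_i|\le1$.
Expanding the square gives
\[
\zeta_i^2+T^2a_ix_i\hat x_i=(1-a_i)\zeta_{i+1}^2+\theta^2T^2a_ix_{i+1}^2 .
\]
We sum over $i\ge0$ and use $x_0=0$, $\hat x_i\le x_i/(1-a_*)$, and $a_i=a_{i+1}/\rho$.
The result is
\[
T^2\Big(\frac{\theta^2}{\rho}-\frac1{1-a_*}\Big)\sum_{i\ge1}a_ix_i^2
\le\zeta_0^2-1+\sum_{i\ge0}a_i\zeta_{i+1}^2\le\frac{a_*}{\epsilon}.
\]
By Lemma~\ref{Lem:X}, $a_0\ge\epsilon^2$, and $x_i\ge1/2$ whenever $a_i\le\epsilon^2/2$.
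These $a_i$ add up to at least $\rho\epsilon/2$, so the sum on the left is at least $\rho\epsilon/8$.
With~\eqref{astar} we conclude that
\[
\frac{\theta^2}{\rho}\le\frac1{1-a_*}+\frac{8a_*}{\rho}\le1+C\epsilon^2 .
\]
Hence~\eqref{criterion} holds for every $\theta\in(\sqrt\rho+C\epsilon^2,1]$.
\end{proof}

Finally, Proposition~\ref{Prop:conv} has no counterpart for general convex energies.
The reason is much simpler than in section~\ref{Sec:Div}: for a nonquadratic energy, the test~\eqref{test} can accept almost twice the step of an exact line search.
The energy below has a Lipschitz gradient and quadratic growth, so backtracking without momentum converges linearly on it by~\cite{P22}.

\begin{proposition}
\label{Prop:nonlinear}
Let $\rho\in(0,1)$ and $\theta\in(0,1]$.
There are $N$ and $s\ge2$ such that Algorithm~\ref{Alg} diverges geometrically for $E(u)=\|u\|_{\ell^s}^2$ on $\R^N$, with the coordinate axes as subspaces, $\tau_0=1/N$, and $u^{(0)}=(1,\dots,1)$.
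This holds for every inner product in the restart test.
For $\rho=1/2$ and $\theta=1$, one may take $N=5$ and $s=6$.
\end{proposition}
\begin{proof}
The local corrections at $v$ add up to $-v$.
So all iterates are multiples of $(1,\dots,1)$, and we identify them with scalars.
For $v\ne0$, the test~\eqref{test} reads
\begin{equation}
\label{taus}
\tau\le2-N\big(1-(1-1/N)^{2/s}\big),
\end{equation}
and the right-hand side tends to $2$ as $s\to\infty$.
As $j\to\infty$, the number of integers $N$ with $1+1/(1+2\theta)<\rho^{-j}/N<2$ tends to infinity, while only boundedly many of them are powers of $1/\rho$.
We can therefore choose $N$, and then $s$, such that $1\notin\cT$ and the largest grid point $1+\alpha$ satisfying~\eqref{taus} has $\alpha(1+2\theta)>1$.
For $\rho=1/2$, $N=5$, and $s=6$, the bound~\eqref{taus} is $1.64\ldots$ and $\alpha=3/5$.

The pair $(u^{(n)},v^{(n)})$ never vanishes.
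Indeed, suppose that it is nonzero and that $u^{(n+1)}=0$.
Since $1\notin\cT$, we have $v^{(n)}=0\ne u^{(n)}$.
Then $t_n>1$ and there is no restart, so $v^{(n+1)}=-\beta_nu^{(n)}\ne0$.

After finitely many iterations, we always have $u^{(n+1)}=-\alpha v^{(n)}$.
Call $n$ \emph{good} if $v^{(n)}\ne0$ and $u^{(n)}v^{(n)}\ge0$.
If $v^{(n)}=0$, then $n+1$ is good by the above.
If $u^{(n)}v^{(n)}<0$, then $u^{(n+1)}$ has the sign of $u^{(n)}$, and either $|u^{(n+1)}|\ge|u^{(n)}|$ or a restart occurs; in both cases $n+1$ is good.
If $n$ is good, then $u^{(n+1)}u^{(n)}\le0$, there is no restart, and $n+1$ is good.
Hence $\beta_n\to\theta$, and for large $n$,
\[
|u^{(n+1)}|=\alpha\big((1+\beta_{n-1})|u^{(n)}|+\beta_{n-1}|u^{(n-1)}|\big)>0 .
\]
Since $\alpha(1+2\theta)>1$, the iterates grow geometrically.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
The convergence theorems of~\cite{P22} for backtracking do not carry over to its combination with momentum and restart.
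No choice of $\rho$ prevents divergence on all linear problems, and for $\rho=1/2$ the Poisson equation with two subdomains is already a counterexample.
Damping the momentum to $\theta=\sqrt\rho$ restores convergence on finite-dimensional linear problems without additional local solves, and the exponent $1/2$ cannot be lowered as $\rho\to1$.
For general convex energies, damping alone is not enough.

We have determined $\theta_*(\rho)$ only asymptotically, and its exact value for a fixed $\rho$ is open.
We also do not know whether Proposition~\ref{Prop:precond} extends to all $\rho$, or whether divergence can occur on an open set of linear problems.

\end{document}
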